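\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for Riemannian adaptive optimization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main convergence theorem of Sakai and
Iiduka for adaptive optimization methods on embedded submanifolds of Euclidean
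space. The proof is the usual one for stochastic gradient descent with one scalar
inequality added. That inequality, which takes three lines to prove, says that a
random step size achieves the descent guaranteed by its lower bound, up to the
noise variance times its expected distance from its upper bound. For nonincreasing
step sizes, these distances telescope. The argument needs no decomposition around a
surrogate preconditioner and no separate treatment of the first iteration. It also
dispenses with two hypotheses of the theorem: bounded gradients and monotonicity of
the scalar step sizes. The convergence rates for constant and diminishing step
sizes follow.
\end{abstract}

\section{Introduction}
Many learning problems, including principal component analysis and low-rank matrix
completion, have variables that lie on a Riemannian manifold \citep{absil}. The
basic stochastic method for such problems is Riemannian stochastic gradient descent
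(RSGD) \citep{bonnabel}. This paper concerns its adaptive variants.

In Euclidean space, AdaGrad \citep{duchi}, Adam \citep{kingma} and AMSGrad
\citep{reddi} give each coordinate its own step size, computed from the observed
gradients. \citet{chen} and \citet{zhou} analyzed AMSGrad for nonconvex objectives
with bounded gradients. \citet{alacaoglu} simplified the treatment of momentum in
those analyses, again assuming bounded gradients. \citet{barakat} assumed only
bounded variance, and obtained a bound with a variance term that does not decay
with the number of iterations. For AdaGrad, \citet{ward} and \citet{defossez} gave
proofs under gradient bounds, and \citet{wang} gave a proof without them.

On manifolds, \citet{becigneul} developed adaptive methods for Cartesian products,
and \citet{kasai} did so for matrix manifolds. \citet{sakai} introduced a framework
for arbitrary embedded submanifolds, in which the stochastic gradient $g_k$ is
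multiplied by a diagonal matrix $A_k=\alpha_kH_k^{-1}$, projected onto the tangent
space, and retracted. Their main result \citep[Theorem 3.4]{sakai} is that, if $A_k$
is nonincreasing and $\mu I_d\preceq H_k^{-1}\preceq\nu I_d$, then, under further
hypotheses recalled in Section~\ref{sec:analysis},
\begin{equation}\label{eq:main}
\sum_{k=1}^K\alpha_k\left(\mu-\frac{L\alpha_k\nu^2}{2}\right)
\ex\left[\norm{\grad f(x_k)}^2\right]
\leq C_1+C_2\sum_{k=1}^K\frac{\alpha_k^2}{b_k}.
\end{equation}
Here $L$ is the smoothness constant and $b_k$ is the mini-batch size. All four of
their convergence rates are derived from \eqref{eq:main}.

\subsection{Motivations}
For RSGD, \eqref{eq:main} is obtained by taking expectations in the descent
inequality and summing, as in \citet{ghadimi}. For an adaptive method, the
obstruction is that $A_k$ depends on $g_k$. The standard remedy is to substitute a
surrogate for $A_k$ that is known before $g_k$ is drawn. With $u_k=\grad f(x_k)$,
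\citet{sakai} write
\begin{equation}\label{eq:surrogate}
\ip{u_k}{A_kg_k}=\ip{u_k}{A_{k-1}g_k}-\ip{u_k}{(A_{k-1}-A_k)g_k},
\end{equation}
in the manner of \citet{chen} and \citet{zhou}.

Most of their proof deals with the consequences of this substitution. The
remainder in \eqref{eq:surrogate} is estimated by a trace lemma, which needs uniform
bounds on both $u_k$ and $g_k$. The leading term carries $\alpha_{k-1}$, which is
converted to $\alpha_k$ by a second monotonicity assumption. The first iteration is
estimated separately. Yet the remainder does not vanish even when the gradients are
exact and there is no correlation to remove. This suggests that the substitution,
and the work it causes, can be avoided.

\subsection{Contributions}
Our first contribution is a proof of \eqref{eq:main} without \eqref{eq:surrogate}.
It rests on the following fact (Lemma~\ref{lem:key}). If a random step size $a$ lies
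in $[\ell,h]$, and $g$ has mean $u$, then
\begin{equation*}
\ex[aug]\geq\ell u^2-\frac{\Var(g)}{4}\,(h-\ex[a]),
\end{equation*}
however $a$ and $g$ are related. We apply this to each coordinate, with
$\ell=\alpha_k\mu$ and with $h$ equal to the preceding step size of that coordinate.
The first term on the right is then exactly the one required in \eqref{eq:main},
and the second telescopes. This single application replaces all the steps listed
after \eqref{eq:surrogate}. The only other ingredients are the descent inequality
and the variance of a mini-batch, both of which RSGD already needs. We prove them in
Appendix~\ref{apx:standard}, so no step relies on a cited result.

Our second contribution is that the shorter proof gives a stronger statement
(Theorem~\ref{thm:main}). Inequality \eqref{eq:main} holds with the same left-hand
side and the same $C_2$, without bounds on $u_k$ or $g_k$ and without the condition
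$\alpha_{k+1}\leq\alpha_k$. The cost of adaptivity in $C_1$ is proportional to the
variance of the mini-batch gradient. Theorems~\ref{thm:constant} and
\ref{thm:diminishing} recover the four rates of \citet[Theorems 3.5--3.8]{sakai}.

Several parts of the argument have precedents. The variance bound in the proof of
Lemma~\ref{lem:key} is the inequality of \citet{bhatia}. Telescoping the decrements
of monotone step sizes is taken from \citet{chen}, \citet{zhou} and \citet{sakai};
\citet{wang} use a related auxiliary function. The Cauchy--Schwarz and Young
inequalities are applied by \citet{ward}, \citet{defossez} and \citet{wang} to the
remainder left by a surrogate, at the cost of a fraction of the descent term.
\citet{orvieto} compare a sample-dependent step size with a deterministic lower
level, and \citet{jiang} estimate the bias of an adaptive update through
correlations. What we add is the observation that the two factors in the
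Bhatia--Davis bound can be paid for separately: one by the descent in excess of
$\ell u^2$, and the other by telescoping. We are not aware of an earlier use of this
observation.

\section{Mathematical preliminaries}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and
norm on $\real^d$, $I_d$ for the identity matrix, and $X\preceq Y$ when $Y-X$ is
positive semidefinite. Throughout, $M\subset\real^d$ is an embedded submanifold with
the induced metric, and $P_x$ is the orthogonal projection of $\real^d$ onto the
tangent space $T_xM$. The Riemannian gradient $\grad f(x)\in T_xM$ is characterized
by $\ip{\grad f(x)}{\eta}=\mathrm{D}f(x)[\eta]$ for $\eta\in T_xM$. We fix a
retraction, that is, a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$
satisfy $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$.

\subsection{Riemannian stochastic optimization problem}
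The objective is $f=N^{-1}\sum_{n=1}^Nf_n$, with each $f_n:M\to\real$ smooth. At
iteration $k$, indices $s_{k,1},\ldots,s_{k,b_k}\in\{1,\ldots,N\}$ are drawn
independently of one another and of all earlier indices. (Independence within a
batch is also used in the variance computation of \citet[Lemma A.2]{sakai}.) We put
\begin{equation*}
u_k:=\grad f(x_k),\qquad
g_k:=\frac{1}{b_k}\sum_{j=1}^{b_k}\grad f_{s_{k,j}}(x_k),\qquad
b_{\min}:=\min_{k\geq1}b_k\geq1,
\end{equation*}
and denote the coordinates of $u_k$ and $g_k$ by $u_{k,i}$ and $g_{k,i}$. The symbol
$\ex_k$ stands for expectation conditional on the indices drawn before iteration
$k$. Since indices may repeat, we do not need to impose $b_k\leq N$.

\subsection{The framework of Sakai and Iiduka}
Algorithm~\ref{alg:general} is the framework of \citet[Algorithm 1]{sakai} in the
case without momentum, $\phi_k(g_1,\ldots,g_k)=g_k$ in their notation. This is the
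case assumed in all of their convergence theorems.

\begin{algorithm}[ht]
\caption{Riemannian adaptive method of \citet{sakai}, without momentum.}
\label{alg:general}
\begin{algorithmic}[1]
\Require $x_1\in M$, step sizes $\alpha_k>0$, batch sizes $b_k$, and maps $\psi_k$
whose values are positive-definite diagonal $d\times d$ matrices.
\For{$k=1,2,\ldots$}
\State Draw a batch of size $b_k$ and form $g_k$.
\State $H_k=\psi_k(g_1,\ldots,g_k)$.
\State $x_{k+1}=R_{x_k}\bigl(-\alpha_kP_{x_k}(H_k^{-1}g_k)\bigr)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The inputs are deterministic. Hence each of $x_k$, $g_k$ and $H_k$ takes finitely
many values, and every expectation involving them is finite.

\section{Convergence analysis}\label{sec:analysis}
\subsection{Assumptions and useful lemmas}
We keep the labels of \citet[Assumption 3.1]{sakai}. Their condition (A3), that
$\norm{u_k}\leq G$ and $\norm{g_k}\leq B$ for all $k$, is omitted.

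\begin{assumption}\label{asm:main}
There are constants $\sigma,L>0$ and $f_\star\in\real$ with the following properties.
\begin{itemize}
\item[(A1)] $\ex_k[\grad f_{s_{k,j}}(x_k)]=u_k$ for all $k$ and $j$.
\item[(A2)] $\ex_k[\norm{\grad f_{s_{k,j}}(x_k)-u_k}^2]\leq\sigma^2$ for all $k$ and $j$.
\item[(A4)] $|\mathrm{D}(f\circ R_x)(\eta)[\eta]-\mathrm{D}f(x)[\eta]|\leq L\norm{\eta}^2$
whenever $x\in M$ and $\eta\in T_xM$.
\item[(A5)] $f\geq f_\star$ on $M$.
\end{itemize}
\end{assumption}

The first lemma collects the two standard facts behind the analysis of RSGD.

\begin{lemma}\label{lem:standard}
Under Assumption~\ref{asm:main}, for all $x\in M$, $\eta\in T_xM$ and $k\geq1$,
\begin{gather}
f(R_x(\eta))\leq f(x)+\ip{\grad f(x)}{\eta}+\frac{L}{2}\norm{\eta}^2,
\label{eq:descent}\\
\ex_k[g_k]=u_k,\qquad
\ex_k[\norm{g_k}^2]-\norm{u_k}^2=\ex_k[\norm{g_k-u_k}^2]\leq\frac{\sigma^2}{b_k}.
\label{eq:batch}
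\end{gather}
\end{lemma}

Its proof is in Appendix~\ref{apx:standard}. The second lemma is the only additional
tool that adaptivity requires.

\begin{lemma}\label{lem:key}
Let $a$ and $g$ be real random variables, not necessarily independent. Suppose that
$\ell\leq a\leq h$, $\ex[g]=u$ and $\Var(g)\leq\tau^2$, where $\ell,h,u\in\real$ and
$\tau\geq0$ are constants. Then
\begin{equation*}
\ex[aug]\geq\ell u^2-\frac{\tau^2}{4}\,(h-\ex[a]).
\end{equation*}
\end{lemma}
\begin{proof}
Put $p:=\ex[a]-\ell\geq0$ and $q:=h-\ex[a]\geq0$. Then
$\Var(a)=pq-\ex[(a-\ell)(h-a)]\leq pq$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\ex[aug]-\ell u^2=pu^2+u\Cov(a,g)
\geq pu^2-|u|\tau\sqrt{pq}
=\left(|u|\sqrt{p}-\frac{\tau\sqrt{q}}{2}\right)^2-\frac{\tau^2q}{4}
\geq-\frac{\tau^2q}{4}.\qedhere
\end{equation*}
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:general}}
The next theorem contains \citet[Theorem 3.4]{sakai}, which asserts \eqref{eq:main}
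for some $C_1,C_2>0$ under the additional hypotheses (A3) and
$\alpha_{k+1}\leq\alpha_k$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:main} hold, and let $\mu,\nu>0$. If
\begin{equation*}
\mu I_d\preceq H_k^{-1}\preceq\nu I_d
\quad\text{and}\quad
\alpha_{k+1}H_{k+1}^{-1}\preceq\alpha_kH_k^{-1}
\qquad(k\geq1),
\end{equation*}
then the iterates of Algorithm~\ref{alg:general} satisfy \eqref{eq:main} for every
$K\geq1$, with
\begin{equation*}
C_1=f(x_1)-f_\star+\frac{d\alpha_1\nu\sigma^2}{4b_{\min}},
\qquad
C_2=\frac{L\nu^2\sigma^2}{2}.
\end{equation*}
\end{theorem}

\noindent\textbf{Remark: }AMSGrad uses
$H_k=\diag(\sqrt{\hat v_{k,i}}+\epsilon)_{i=1}^d$, where $\hat v_{k,i}$ is the
running maximum of an exponential moving average of $g_{k,i}^2$. If
$\norm{g_k}\leq B$ and $(\alpha_k)$ is nonincreasing, the hypotheses on $H_k$ hold
with $\mu=(B+\epsilon)^{-1}$ and $\nu=\epsilon^{-1}$, as \citet{sakai} observe. For
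this method a gradient bound therefore still serves to supply $\mu$. If
$\sqrt{\hat v_{k,i}}$ is capped at a chosen level $B$, the same $\mu$ and $\nu$ work
with no gradient bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A_k=\diag(a_{k,1},\ldots,a_{k,d})$, where $A_k:=\alpha_kH_k^{-1}$ for
$k\geq1$ and $A_0:=\alpha_1\nu I_d$. Fix $k\geq1$. The projection $P_{x_k}$ is
symmetric, fixes $u_k$, and does not increase norms. Thus \eqref{eq:descent} with
$\eta=-P_{x_k}(A_kg_k)$ gives
\begin{equation}\label{eq:step}
f(x_{k+1})\leq f(x_k)-\ip{u_k}{A_kg_k}+\frac{L\alpha_k^2\nu^2}{2}\norm{g_k}^2.
\end{equation}
We have $\alpha_k\mu\leq a_{k,i}\leq a_{k-1,i}$, and both endpoints are determined
before iteration $k$. By \eqref{eq:batch}, $g_{k,i}$ has conditional mean $u_{k,i}$
and conditional variance at most $\tau^2:=\sigma^2/b_{\min}$. Applying
Lemma~\ref{lem:key} under $\ex_k$ to each pair $(a_{k,i},g_{k,i})$ and adding over
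$i$, we get
\begin{equation}\label{eq:inner}
\ex_k[\ip{u_k}{A_kg_k}]\geq\alpha_k\mu\norm{u_k}^2
-\frac{\tau^2}{4}\bigl(\tr A_{k-1}-\ex_k[\tr A_k]\bigr).
\end{equation}
Let $V_k:=f(x_k)-f_\star+\frac{\tau^2}{4}\tr A_{k-1}$. Taking $\ex_k$ in
\eqref{eq:step} and inserting \eqref{eq:inner} and \eqref{eq:batch} yields
\begin{equation}\label{eq:V}
\ex_k[V_{k+1}]\leq V_k
-\alpha_k\left(\mu-\frac{L\alpha_k\nu^2}{2}\right)\norm{u_k}^2
+C_2\frac{\alpha_k^2}{b_k}.
\end{equation}
Take expectations and sum over $k=1,\ldots,K$. Since $V_1=C_1$ and $V_{K+1}\geq0$,
the result is \eqref{eq:main}.
\end{proof}

It matters that the leading term in Lemma~\ref{lem:key} uses the lower endpoint
$\ell$. In one coordinate, the argument based on \eqref{eq:surrogate} proves
$\ex[aug]\geq hu^2-c\,(h-\ex[a])$ with $c=GB$. The example $g\equiv u$,
$a\equiv\ell<h$ shows that any inequality of that form needs $c\geq u^2$, so a
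uniform $c$ requires a gradient bound. It claims more descent than \eqref{eq:main}
asks for, and the excess is later discarded. Lemma~\ref{lem:key} claims only what is
needed. Its constant $1/4$ is optimal: equality holds when $(a,g)$ takes the values
$(\ell,3\tau/2)$ and $(h,-\tau/2)$ with probability $1/2$ each.

We now deduce the convergence rates, following the derivations of \citet{sakai}.
Theorem~\ref{thm:constant} covers their Theorems 3.5 and 3.7, and
Theorem~\ref{thm:diminishing} covers their Theorems 3.6 and 3.8.

\begin{theorem}\label{thm:constant}
In the setting of Theorem~\ref{thm:main}, let $\alpha_k=\alpha$ with
$0<\alpha<2\mu/(L\nu^2)$. Then
\begin{equation*}
\frac{1}{K}\sum_{k=1}^K\ex\left[\norm{\grad f(x_k)}^2\right]=
\begin{cases}
\mathcal{O}(1/K+1/b)&\text{if } b_k=b\text{ for all }k,\\
\mathcal{O}(1/K)&\text{if }\sum_{k=1}^\infty b_k^{-1}<\infty.
\end{cases}
\end{equation*}
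\end{theorem}
\begin{proof}
Put $\gamma:=\alpha(\mu-L\alpha\nu^2/2)>0$. By \eqref{eq:main}, the left-hand side is
at most $(C_1+C_2\alpha^2\sum_{k=1}^Kb_k^{-1})/(\gamma K)$. Since $b_{\min}\geq1$,
the constant $C_1$ is bounded independently of the batch sizes.
\end{proof}

\begin{theorem}\label{thm:diminishing}
In the setting of Theorem~\ref{thm:main}, let $\alpha_k=\alpha/\sqrt{k}$ with
$\alpha>0$. If $b_k=b$ for all $k$, then
\begin{equation*}
\frac{1}{K}\sum_{k=1}^K\ex\left[\norm{\grad f(x_k)}^2\right]
=\mathcal{O}\left(\frac{1}{\sqrt{K}}+\frac{\log K}{b\sqrt{K}}\right).
\end{equation*}
If instead $\sum_{k=1}^\infty\alpha_k^2/b_k<\infty$, then
\begin{equation*}
\frac{1}{\sum_{k=1}^K\alpha_k}\sum_{k=1}^K\alpha_k\ex\left[\norm{\grad f(x_k)}^2\right]
=\mathcal{O}\left(\frac{1}{\sqrt{K}}\right).
\end{equation*}
\end{theorem}
\begin{proof}
Choose $k_0$ so that $L\alpha_k\nu^2\leq\mu$ for $k\geq k_0$. Then \eqref{eq:main}
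implies
\begin{equation}\label{eq:dim}
\frac{\mu}{2}\sum_{k=1}^K\alpha_k\ex[\norm{u_k}^2]
\leq C_1+C_3+C_2\sum_{k=1}^K\frac{\alpha_k^2}{b_k},
\qquad
C_3:=\frac{L\nu^2}{2}\sum_{k<k_0}\alpha_k^2\ex[\norm{u_k}^2].
\end{equation}
The constant $C_3$ is bounded independently of the batch sizes. Indeed,
\eqref{eq:descent} with $\eta=-u_k/L$ and (A5) give
$\norm{u_k}^2\leq2L(f(x_k)-f_\star)\leq2LV_k$. Hence \eqref{eq:V} gives
$\ex[V_{k+1}]\leq(1+L^2\nu^2\alpha^2)\ex[V_k]+C_2\alpha^2$, which bounds each of the
$k_0-1$ terms of $C_3$. Both claims now follow from \eqref{eq:dim}, because
$\alpha_k\geq\alpha/\sqrt{K}$ for $k\leq K$ and
$\sum_{k=1}^K\alpha_k^2\leq\alpha^2(1+\log K)$.
\end{proof}

\section{Conclusion}
The convergence theorem of Sakai and Iiduka follows from the usual analysis of RSGD
and one inequality for a bounded scalar random variable. Measuring descent from the
lower bound on the step size leaves an error that involves only the noise variance
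and the decrease of the step size. As a result, the surrogate decomposition, the
gradient bounds and the monotonicity of $(\alpha_k)$ all drop out of the proof. Like
the original theorem, the result concerns methods without momentum.

\appendix
\section{Proof of Lemma~\ref{lem:standard}}\label{apx:standard}
\begin{proof}
Let $\varphi(t):=f(R_x(t\eta))$, so that $\varphi(0)=f(x)$ and
$\varphi'(t)=\mathrm{D}(f\circ R_x)(t\eta)[\eta]$. For $t>0$, applying (A4) to
$t\eta$ and dividing by $t$ gives
$\varphi'(t)\leq\ip{\grad f(x)}{\eta}+Lt\norm{\eta}^2$. Integration over $[0,1]$
gives \eqref{eq:descent}.

Next, $g_k-u_k$ is the average of the $b_k$ vectors
$e_j:=\grad f_{s_{k,j}}(x_k)-u_k$. Under $\ex_k$ these are independent, and they are
centered by (A1). Hence $\ex_k[g_k]=u_k$, and (A2) gives
\begin{equation*}
\ex_k[\norm{g_k}^2]-\norm{u_k}^2=\ex_k[\norm{g_k-u_k}^2]
=\frac{1}{b_k^2}\sum_{j=1}^{b_k}\ex_k[\norm{e_j}^2]\leq\frac{\sigma^2}{b_k}.\qedhere
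\end{equation*}
\end{proof}

\end{document}
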